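# Optimal rates for threshold inference on high-dimensional extremes with a Matérn spectral vector

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, and under a second-order condition with exponent $\alpha$, threshold estimators of extremal dependence converge at rates up to $n^{-\alpha/(1+2\alpha)}$. We ask how much can be gained by observing each of the $n$ events at a large number $m$ of sites. We consider the domain of attraction of the Schlather process with Whittle–Matérn correlation on $[0,1]^d$, $d\le3$. An event of size $\Gamma$ may depart from the limiting model by an arbitrary sub-exponential relative error of order $\Gamma^{-\alpha}$ at each site, where $0<\alpha\le1$. We determine the minimax rates as functions of both $n$ and $m$. For the range parameter the rate never improves. For the smoothness parameter $\nu$ it does not improve if $\nu>\alpha d$, improves logarithmically if $\nu=\alpha d$, and improves polynomially, up to $n^{-\alpha d/(d+2\nu)}$, if $\nu<\alpha d$. The lower bounds hold for arbitrary sites. For known $\alpha$ they are attained, without logarithmic loss, on grids and at uniformly random sites. We also construct a field in this class for which the censored maximum likelihood estimator with threshold $t$, computed on a grid, is inconsistent as soon as $m\ge t^{(1+\epsilon)\alpha d/\nu}$ for some $\epsilon>0$.

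## 1 Introduction

Environmental extremes are now recorded at hundreds or thousands of sites, while the number of independent extreme events remains small. Much work has therefore gone into likelihoods that use all the sites jointly, see e.g. [1], [5], [17], [19]. These likelihoods come from a limiting model, which the data follow only approximately. It is natural to ask how much of the information carried by a dense network survives this approximation.

Bienvenüe and Robert [1] consider max-stable distributions whose spectral random vector has a density. For a sample of size $n$ in the max-domain of attraction, they censor the components below a threshold $n/k$ and maximize the resulting likelihood. Their Proposition 5 gives asymptotic normality at rate $k^{-1/2}$ when $k=o(n^{2\alpha/(1+2\alpha)})$, where $\alpha$ is the exponent of a second-order condition. The method is designed for high dimensions, but this result holds for a fixed dimension $m$. The same is true of the theory in [6] for exactly max-stable samples. The effect of the approximation on likelihood estimators has been studied for the logistic model in [11], and [18] shows that the bias of the occurrence-time likelihood grows with the dimension.

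The closest lower bounds are those of Hall and Welsh [10] for the tail index and of Drees and Huang [7] for the bivariate stable tail dependence function. They exhibit the barrier $n^{-\alpha/(1+2\alpha)}$ in fixed dimension. We use their device of modifying a distribution at moderate levels so that it imitates another limit.

Results for a growing number of sites in a fixed domain concern exact models. For a Gaussian Matérn field with unknown variance, the range cannot be estimated consistently when $d\le3$ [20], whereas the smoothness can be recovered from high-order increments [12], [14]. Independent noise limits the scales that can be used [9]. Composite likelihood estimators from one exactly max-stable Brown–Resnick field are studied in [4]. To our knowledge, no matching lower and upper bounds in both $n$ and $m$ are available for spatial data in a domain of attraction.

In this paper we obtain such bounds for the Gaussian spectral model with Whittle–Matérn correlation used in [1, Section 4.2], in space dimension $d\le3$. The second-order condition is expressed through a coupling, with exponent $\alpha\in(0,1]$, and has the same meaning for every $m$. There are three results.

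(i) Wherever the sites are placed, no estimator improves on the rate $n^{-\alpha/(1+2\alpha)}$ for the range, nor for the smoothness $\nu$ if $\nu>\alpha d$. For $\nu\le\alpha d$ we give a smaller lower bound, which depends on $m$.

(ii) For known $\alpha$, these bounds are attained on regular designs, which include grids and uniformly random sites. The estimator uses a different threshold at each spatial scale. For rough fields it may converge faster than $n^{-1/2}$.

(iii) On a grid, the censored maximum likelihood estimator can be inconsistent once $m$ exceeds an explicit power of the threshold. When $m$ exceeds the same power of $n$, no intermediate sequence $k$ makes it consistent.

The paper is organized as follows. Section 2 describes the model and the second-order condition. Section 3 states the results and defines the estimators. Section 4 discusses their scope. All proofs are given in the appendix.

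## 2 Extreme value models with a Gaussian spectral random vector

### 2.1 The limiting distribution

Let $x_1,\dots,x_m$ be distinct sites in $[0,1]^d$ and let $\theta=(c,\nu)$. Let $U$ be a centered stationary Gaussian field with variance $2\pi$ and Whittle–Matérn correlation function $\rho_\theta$, with range $c$ and smoothness $\nu$. Its spectral density is

$$f_\theta(\omega)=A_\nu\,c^{-2\nu}\,(c^{-2}+|\omega|^2)^{-\nu-d/2},\qquad\omega\in\mathbb R^d, \tag{2.1}$$

where $A_\nu$ is such that $\int f_\theta=2\pi$. We write $\mathbf U=(U(x_1),\dots,U(x_m))$ and denote its covariance matrix by $\Sigma_\theta$. Since $\mathbb E[U(x_j)^+]=1$, the function $V_*(\theta;\mathbf z)=\mathbb E[\max_jU(x_j)^+/z_j]$ defines a max-stable distribution with unit Fréchet margins. It is the distribution of the Schlather process [15] at the sites.

### 2.2 A second-order condition for all dimensions

Fix $\alpha$ and $K>0$. We denote by $\mathcal D(\theta)$ the set of distributions of the vectors

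$$\mathbf Y=\Gamma\mathbf U+\mathbf E,$$

where $\Gamma$ is a unit Pareto variable independent of $\mathbf U$ and, almost surely,

$$\mathbb E\left[\exp\left(\frac{|E_j|}{K\Gamma^{1-\alpha}}\right)\Big|\,\Gamma\right]\le2,\qquad j=1,\dots,m. \tag{2.2}$$

The remainder $\mathbf E$ is otherwise arbitrary and may depend on $\Gamma$ and $\mathbf U$. Because $\mathbb E|E_j|<\infty$, the vector $\mathbf Y$ has asymptotically unit Pareto margins and is in the max-domain of attraction of the distribution of Section 2.1.

The case $\mathbf E=0$ is simulated in [1, Section 4.2]. The exponential noise of [1, Section 4.3] satisfies (2.2) with $\alpha=1$ and $K=20$. Condition (2.2) takes the place of the second-order condition $(C3)$ of [1], to which it is compared in Section 3.5. Couplings are used to express univariate second-order conditions in [2], and related contamination models appear in [3], [13].

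### 2.3 The censored likelihood

Let $t=n/k$, $\mathbf e=(1,\dots,1)'$, $\mathbf x=t^{-1}\mathbf Y\vee\mathbf e$ and $B=\{j:Y_j>t\}$. In [1], an observation with $B\neq\varnothing$ contributes the log-likelihood

$$\ell(\theta;\mathbf x)=\log\mu(\theta;B,\mathbf x)-\log V_*(\theta;\mathbf e),$$

where

$$\mu(\theta;B,\mathbf x)=\int_0^\infty\gamma^{|B|}\Pr(\mathbf U_{B^c}\le\gamma\mathbf e_{B^c}\mid\mathbf U_B=\gamma\mathbf x_B)\,f_{\mathbf U_B}(\gamma\mathbf x_B)\,d\gamma .$$

We call censored maximum likelihood estimator any maximizer, over the parameter space, of the sum of these contributions.

## 3 Rates of convergence

### 3.1 Assumptions

Throughout, $d\in\{1,2,3\}$, $0<\alpha\le1$, and $\theta$ belongs to a rectangle $\Theta=[c_-,c_+]\times[\nu_-,\nu_+]\subset(0,\infty)^2$ with nonempty interior. We observe independent vectors $\mathbf Y_1,\dots,\mathbf Y_n$ with a common distribution in $\mathcal D(\theta)$. Let

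$$\beta=\frac{\nu}{\alpha d},\qquad\Phi(y)=1+\int_1^ys^{-\beta}ds,\qquad m_*=\min\left(m,\,n^{2\alpha/(1+2\alpha\beta)}\right),$$

and define

$$\delta_n=n^{-\alpha/(1+2\alpha)},\qquad\delta_{n,m}(\nu)=\big(n\,\Phi(m_*)\big)^{-\alpha/(1+2\alpha)}.$$

For fixed $\nu$, the order of $\delta_{n,m}(\nu)$ is as follows.

| Smoothness | Order of $\delta_{n,m}(\nu)$ |
|---|---|
| $\nu>\alpha d$ | $n^{-\alpha/(1+2\alpha)}$ |
| $\nu=\alpha d$ | $\big(n\,(1+\log\min(m,n))\big)^{-\alpha/(1+2\alpha)}$ |
| $\nu<\alpha d$ | $\max\big\{(n\,m^{1-\nu/(\alpha d)})^{-\alpha/(1+2\alpha)},\ n^{-\alpha d/(d+2\nu)}\big\}$ |

### 3.2 Lower bounds

**Proposition 1** *Let $\theta_0=(c_0,\nu_0)$ be interior to $\Theta$. There is $a_0>0$, depending only on $d,\alpha,K,\Theta$ and $\theta_0$, such that the following holds for all $n,m\ge1$ and all sets of $m$ sites. With $\delta=\delta_{n,m}(\nu_0)$, all estimators $\hat\nu$ and $\hat c$ satisfy*

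$$\max_{\nu\in\{\nu_0,\,\nu_0+2a_0\delta\}}\ \sup_{\mathcal D(c_0,\nu)}\Pr\big(|\hat\nu-\nu|\ge a_0\delta\big)\ge\frac14,$$

$$\max_{c\in\{c_0,\,c_0+2a_0\delta_n\}}\ \sup_{\mathcal D(c,\nu_0)}\Pr\big(|\hat c-c|\ge a_0\delta_n\big)\ge\frac14.$$

*Both bounds remain true for the distributions in $\mathcal D(\theta)$ that have the same univariate margins as $\Gamma\mathbf U$.*

The proof is given in Section 5.1. In particular, knowing the margins or the other parameter does not help.

### 3.3 Estimators that attain the bounds

Let $R$ be an integer and $\kappa\in(0,1]$. A closed cube is *filled* if each of its $R^d$ congruent subcubes contains a site. Write $h_l=2^{-l}$ and $N_l=2^{ld}$. The design is *$(R,\kappa)$-regular* if $\kappa m\ge1$ and if, for every $l\ge0$ with $N_l\le\kappa m$, at least half of the dyadic cubes of side $h_l$ are filled.

The grid $\{1/M,\dots,1\}^d$ with $M\ge R$ is $(R,R^{-d})$-regular. For $\kappa$ small enough, depending on $R$ and $d$, independent uniform sites are $(R,\kappa)$-regular with probability tending to one as $m\to\infty$ (see Section 5.4).

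Let $\phi(x)=\min\{1,(|x|-1)_+\}$. The estimation proceeds in two steps.

**First step.** A pilot estimator $\tilde\theta=(\tilde c,\tilde\nu)$ is computed from $R^d$ sites and the first $\lfloor n/2\rfloor$ observations. It is a minimum distance estimator based on pairs of sites, and is defined before Lemma 8. We set $\hat c=\tilde c$.

**Second step.** In each filled dyadic cube $Q$, Lemma 6 provides two linear combinations $a_Q^{(1)}$ and $a_Q^{(2)}$ of the values at a bounded number of sites. They are close to high-order differences whose steps are in ratio two. Let $\sigma_Q^{(s)}(\theta)$ be the standard deviation of $a_Q^{(s)}(\mathbf U)$ and let $\lambda_Q=\log(\sigma_Q^{(2)}/\sigma_Q^{(1)})$.

Compute $\delta=\delta_{n,m}(\tilde\nu)$ and $m_*$ at the value $\tilde\nu$. For the levels $l\ge0$ with $N_l\le\min(\kappa m,m_*)$, put

$$t_l=(\delta h_l^{\tilde\nu})^{-1/\alpha},\qquad\tau_l=t_lh_l^{\tilde\nu}.$$

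For $v\in[\nu_-,\nu_+]$, define

$$\Psi(v)=\sum_{i>n/2}\ \sum_l\ \sum_Q\left[\phi\left(\frac{a_Q^{(2)}(\mathbf Y_i)}{\tau_l\,e^{\lambda_Q(\tilde c,v)}}\right)-\phi\left(\frac{a_Q^{(1)}(\mathbf Y_i)}{\tau_l}\right)\right], \tag{3.1}$$

where $Q$ runs over the filled dyadic cubes of side $h_l$. This sum has $O(nm)$ terms and is nonincreasing in $v$. We let $\hat\nu=\sup\{v:\Psi(v)\ge0\}$, with $\sup\varnothing=\nu_-$.

**Proposition 2** *There is an integer $R$, depending only on $d$ and $\Theta$, such that for every $\kappa\in(0,1]$*

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup\ \Pr\big(|\hat c-c|>A\delta_n\ \text{ or }\ |\hat\nu-\nu|>A\delta_{n,m}(\nu)\big)=0 .$$

*The supremum is over all $m$, all $(R,\kappa)$-regular designs of $m$ sites, all $\theta\in\Theta$ and all distributions in $\mathcal D(\theta)$.*

The proof is given in Section 5.2. The estimators use $\alpha$, but not $K$, and they adapt to the three regimes of Section 3.1.

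### 3.4 The censored likelihood in high dimensions

**Proposition 3** *Let $\theta_0=(c_0,\nu_0)\in\Theta$ with $\nu_0<\nu_+$. There is a random field on $[0,1]^d$ whose restriction to any finite set of sites has its distribution in $\mathcal D(\theta_0)$, and which has the following property. Suppose that $n$ independent copies are observed on the grid $\{1/M,\dots,1\}^d$, with $m=M^d$. If, as $n\to\infty$,*

$$k\to\infty,\qquad t=n/k\to\infty,\qquad m\ge t^{(1+\epsilon)\alpha d/\nu_0}\ \text{ for some fixed }\epsilon>0,$$

*then the censored maximum likelihood estimator of $\nu$ converges in probability to $\nu_+$.*

The proof is given in Section 5.3. The field does not depend on $n$, $m$ or $k$. It is obtained from $\Gamma U$ by a slight spatial smoothing, which fades as $\Gamma$ grows. If $m\ge n^{(1+\epsilon)\alpha d/\nu_0}$, the estimator fails for every intermediate sequence $k$, while Proposition 2 applies to the same data.

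### 3.5 Discussion

**Origin of the transition**

Changing $\nu$ by $\delta$ changes the part of $U$ above frequency $L$ by about $\delta L^{-\nu}$. In an event of size $\Gamma$, the remainder can undo this change if $\delta L^{-\nu}\le\Gamma^{-\alpha}$. Only about $(\delta\Gamma^\alpha)^{d/\nu}$ frequencies are therefore informative. This number has a finite mean if and only if $\nu>\alpha d$. In that case the moderate exceedances dominate, and each is worth a bounded number of sites. When $\nu<\alpha d$, the largest events dominate. If $m$ is large enough, the last threshold $t_l$ in (3.1) is then of order $n$.

Take $d=2$, $\alpha=1$ and enough sites. The optimal rates are $n^{-2/3}$ for $\nu=1/2$, $n^{-1/2}$ for $\nu=1$, $(n\log n)^{-1/3}$ for $\nu=2$, and $n^{-1/3}$ for $\nu>2$. For exactly max-stable samples, the simulations of [1, Section 4.1] find the largest gains from higher-dimensional likelihoods for smooth fields. In the domain of attraction considered here, gains in rate occur only for rough fields.

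**Fixed dimension**

For fixed sites and large $n$, the distributions used to prove Proposition 1 satisfy condition $(C3)$ of [1] with exponent $\alpha$, and with a constant that does not depend on $n$ (see Section 5.4). The exponent in the restriction $k=o(n^{2\alpha/(1+2\alpha)})$ is therefore the best possible for any estimator that achieves the rate $k^{-1/2}$ uniformly under $(C3)$.

## 4 Conclusion and discussion

For the Matérn Gaussian spectral model under (2.2), Propositions 1 and 2 give the exact order of the gain from additional sites on regular designs. Proposition 3 shows that using all the sites in the censored likelihood can destroy consistency. A single threshold is the cause of the difficulty, since fine spatial scales can be trusted only in the largest events.

The results concern rates and not constants. The lower bounds use remainders that depend on $\mathbf U$, and faster rates may be possible if $\mathbf E$ is known to be an independent noise. The critical value $\alpha d$ is tied to the way (2.2) measures the remainder. We have not treated unknown $\alpha$ or log-normal spectral vectors. Nor have we shown that the censored likelihood is consistent when $m$ grows more slowly than $t^{\alpha d/\nu}$.

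## 5 Appendix

The letter $C$ denotes positive constants that depend only on $d,\alpha,K,\Theta$ and, in Section 5.2, on $\kappa$. We write $x\asymp y$ when $x/C\le y\le Cx$, and $\xi$ is a standard normal variable.

Note that $\Phi(y)=\mathbb E\min(\Gamma^{1/\beta},y)$. Hence $\Phi(y)/y$ is nonincreasing and $\Phi(y)\ge y^{1-\beta}$. Since $n\ge m_*^{\beta+1/(2\alpha)}$, we obtain for $\delta=\delta_{n,m}(\nu)$

$$n\,\delta^{2+1/\alpha}\,\Phi(m_*)=1,\qquad m_*\le\delta^{-2},\qquad m_*\le n^2,\qquad\delta\le\delta_n. \tag{5.1}$$

### 5.1 Proof of Proposition 1

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. We begin with two lemmas. The first is of the kind used in the theory of equivalent Gaussian measures (see [16, Chapter 4]).

**Lemma 4** *Let $\boldsymbol\chi_\omega=(e^{i\omega\cdot x_j})_{j\le m}$ and $\mathbf v_\omega=f_\theta(\omega)^{1/2}\Sigma_\theta^{-1/2}\boldsymbol\chi_\omega$. Then $|\mathbf v_\omega|^2\le C$ and $\int|\mathbf v_\omega|^2d\omega=m$. If $\Sigma'$ is the covariance matrix associated with a spectral density $f_\theta(1+r)$, where $r>-1$ is even and bounded, then*

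$$H^2\big(\mathcal N(0,\Sigma_\theta),\mathcal N(0,\Sigma')\big)\le\int r(\omega)^2|\mathbf v_\omega|^2d\omega .$$

*Proof:* We have $\int\mathbf v_\omega\mathbf v_\omega^*d\omega=I$, and the trace of this identity gives the value $m$. For $\mathbf u\in\mathbb C^m$, let $\hat u(\omega)=\mathbf u^*\boldsymbol\chi_\omega$, so that $\mathbf u^*\Sigma_\theta\mathbf u=\int|\hat u|^2f_\theta$. Choose a Schwartz function $w$ with $\int w(z)e^{iz\cdot x}dz=1$ for $x\in[0,1]^d$. Then $\hat u(\omega)=\int\hat u(\omega+z)w(z)dz$, and

$$|\hat u(\omega)|^2\le\mathbf u^*\Sigma_\theta\mathbf u\int\frac{|w(z)|^2}{f_\theta(\omega+z)}dz\le\frac{C\,\mathbf u^*\Sigma_\theta\mathbf u}{f_\theta(\omega)},$$

because $f_\theta(\omega)/f_\theta(\omega+z)\le C(1+|z|^2)^{\nu_++d/2}$. Taking $\mathbf u=\Sigma_\theta^{-1}\boldsymbol\chi_\omega$ gives $|\mathbf v_\omega|^2\le C$.

Let $b_j>-1$ be the eigenvalues of $\Sigma_\theta^{-1/2}\Sigma'\Sigma_\theta^{-1/2}-I=\int r\,\mathbf v_\omega\mathbf v_\omega^*d\omega$. We have

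$$H^2=1-\prod_j\Big(\frac{2\sqrt{1+b_j}}{2+b_j}\Big)^{1/2}\le\sum_j\frac{(\sqrt{1+b_j}-1)^2}{2+b_j}\le\sum_jb_j^2 .$$

Finally, the inequality $2r(\omega)r(\omega')\le r(\omega)^2+r(\omega')^2$ gives

$$\sum_jb_j^2=\iint r(\omega)r(\omega')|\mathbf v_\omega^*\mathbf v_{\omega'}|^2d\omega\,d\omega'\le\int r^2|\mathbf v_\omega|^2d\omega.\qquad\square$$

The second lemma absorbs a change of variance into the unobserved variable $\Gamma$. Let $P_0$ be the distribution of $\Gamma\mathbf U$ under $\theta_0$, and let $\mathbf v_\omega$ be computed at $\theta_0$.

**Lemma 5** *Let $t_0\ge1$ and let $\psi$ be an $\varepsilon$-Lipschitz function that vanishes on $[0,\log t_0]$, with $\varepsilon\le1/2$. Let $P_1$ be the distribution of $\Gamma\tilde{\mathbf U}$ where, given $\Gamma=\gamma$, the field $\tilde U$ is centered stationary Gaussian with spectral density $e^{2\psi(\log\gamma)}f_{\theta_0}(1+r_\gamma)$, and $r_\gamma$ is as in Lemma 4. Then*

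$$H^2(P_0,P_1)\le\frac{2\varepsilon^2}{t_0}+2\,\mathbb E\min\Big(1,\int r_\Gamma^2|\mathbf v_\omega|^2d\omega\Big).$$

*Proof:* Let $S=\log\Gamma$, which is standard exponential, and let $\Gamma'=\Gamma e^{\psi(S)}$. Integration by parts gives $\mathbb E\psi(S)=\mathbb E\psi'(S)$. The Kullback–Leibler divergence of $\Gamma'$ from $\Gamma$ is therefore

$$\mathbb E\big[\psi'(S)-\log(1+\psi'(S))\big]\le\mathbb E\,\psi'(S)^2\le\varepsilon^2/t_0 .$$

This bounds $H^2(P_0,P')$, where $P'$ is the distribution of $\Gamma'\mathbf U$ under $\theta_0$. Conditioning on $\Gamma$ and applying Lemma 4 bounds $H^2(P',P_1)$ by the expectation in the statement. The triangle inequality for $H$ concludes. $\square$

For a spectral density $g$, let $U_g$ be the moving average with transfer function $\sqrt g$ of a fixed white noise independent of $\Gamma$. Then $U_g$ has spectral density $g$, and $U_g(x)-U_{g'}(x)$ is Gaussian with standard deviation $\|\sqrt g-\sqrt{g'}\|_2$. Since $\mathbb Ee^{|\xi|/2}\le2$, condition (2.2) holds whenever $E_j$ is conditionally centered Gaussian with standard deviation at most $K\Gamma^{1-\alpha}/2$. Below, $a_0\le1/32$ is small enough that $\theta_1\in\Theta$, $t_0\ge1$ and $\varepsilon\le1/2$.

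**The smoothness.** Let $\eta=2a_0\delta$, $\theta_1=(c_0,\nu_0+\eta)$ and $q(\omega)=1+c_0^2|\omega|^2$. For $1\le L\le\infty$, define

$$g_L=Z_L^{-1}f_{\theta_0}\min(q,L^2)^{-\eta},$$

where $Z_L$ is such that $\int g_L=2\pi$. Thus $g_1=f_{\theta_0}$ and $g_\infty=f_{\theta_1}$. We have

$$0\le\min(q,L^2)^{-\eta/2}-q^{-\eta/2}\le\frac\eta2\log_+(q/L^2),\qquad\int f_{\theta_0}\log_+^2(q/L^2)\le CL^{-2\nu_0}.$$

In a normed space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$. As $Z_\infty\ge1/C$, it follows that

$$\|\sqrt{g_L}-\sqrt{g_\infty}\|_2\le C_1\eta L^{-\nu_0}$$

for a constant $C_1$. Put

$$t_0=\Big(\frac K{2C_1\eta}\Big)^{1/\alpha},\qquad L=\max\big(1,(\Gamma/t_0)^{\alpha/\nu_0}\big),$$

and let $P_1$ be the distribution of $\Gamma\mathbf U_{g_L}$. The remainder $\Gamma(U_{g_L}-U_{g_\infty})$ has conditional standard deviation at most $K\Gamma^{1-\alpha}/2$. Hence $P_1\in\mathcal D(\theta_1)$. Moreover, $P_1$ has the same univariate margins as $P_0$.

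Let $\Lambda=\min(L,m^{1/d})$. We apply Lemma 5 with

$$e^{2\psi}=\Lambda^{-2\eta}Z_L^{-1},\qquad1+r=\big(\Lambda^2/\min(q,L^2)\big)^\eta .$$

Both $\psi$ and $r$ vanish when $\Gamma\le t_0$. The function $\log Z_L$ is $2\eta$-Lipschitz in $\log L$, so we may take $\varepsilon=C\eta$.

On $\{q\le\Lambda^2\}$ we have $0\le r\le C\eta(\Lambda^2/q)^{1/8}$, since $\eta\le1/16$. Elsewhere $|r|\le2\eta\log(L/\Lambda)$. Using the bound $|\mathbf v_\omega|^2\le C$ on the first set and the total mass $m$ on the second, we get

$$\int r^2|\mathbf v_\omega|^2d\omega\le C\eta^2\big(\Lambda^d+m\log^2(L/\Lambda)\big).$$

Given $\Gamma>t_0$, the variable $L^d$ is distributed as $N=\Gamma^{1/\beta}$. As $\eta\le\delta$ and $1/t_0\le C(a_0\delta)^{1/\alpha}$,

$$H^2(P_0,P_1)\le C(a_0\delta)^{1/\alpha}\Big[\delta^2+\mathbb E\min\big\{1,\ \delta^2\big(\min(N,m)+m\log_+^2(N/m)\big)\big\}\Big].$$

If $m_*=m$, we use $\mathbb E[m\log_+^2(N/m)]=2\beta^{-2}m^{1-\beta}\le C\Phi(m)$. The bracket is then at most $C\delta^2\Phi(m_*)$.

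If $m_*<m$, we split according to whether $N\le m_*$. The bracket is then at most $2\delta^2\Phi(m_*)+m_*^{-\beta}$. In this case $m_*^{\beta+1/(2\alpha)}=n$, so that (5.1) gives $n\delta^{1/\alpha}m_*^{-\beta}\le1$.

In both cases (5.1) yields $nH^2(P_0,P_1)\le Ca_0^{1/\alpha}$.

**The range.** Let $\eta=2a_0\delta_n$, $\theta_1=(c_0+\eta,\nu_0)$ and

$$c(\gamma)=c_0+\eta\min\big(1,\log_+(\gamma/t_0)\big).$$

Let $P_1$ be the distribution of $\Gamma\mathbf U_g$ with $g=f_{c(\Gamma),\nu_0}$. Since $|\partial_c\log f_\theta|\le C$, we have $\|\sqrt g-\sqrt{f_{\theta_1}}\|_2\le C_2\eta\,\mathbb I_{\{\Gamma\le et_0\}}$ for a constant $C_2$. The choice $et_0=(K/(2C_2\eta))^{1/\alpha}$ gives $P_1\in\mathcal D(\theta_1)$, again with unchanged margins.

By (2.1), Lemma 5 applies with $e^\psi=(c_0/c(\gamma))^{\nu_0}$, $\varepsilon=C\eta$ and

$$|r_\gamma(\omega)|\le C\eta(1+|\omega|^2)^{-1}\mathbb I_{\{\gamma>t_0\}}.$$

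This function is square integrable because $d\le3$. Therefore $nH^2(P_0,P_1)\le Cn\eta^{2+1/\alpha}\le Ca_0^{1/\alpha}$.

**Conclusion.** In both problems, the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is at most $(2nH^2)^{1/2}$, which is at most $1/2$ for small $a_0$. An estimator cannot be at distance less than $\eta/2$ from both parameter values. The two error probabilities thus add up to at least $1/2$. $\blacksquare$

### 5.2 Proof of Proposition 2

Fix an integer $p>2\nu_++d+2$. A *contrast* is a nonzero finitely supported signed measure that annihilates the polynomials of degree less than $p$. We write $a(\mathbf y)$ for the corresponding linear combination of the values of $\mathbf y$. For a contrast $a$ with Fourier transform $\hat a$, let

$$W_a(\nu,z)=\int|\hat a(\omega)|^2(z+|\omega|^2)^{-\nu-d/2}d\omega,\qquad z\ge0 .$$

If $a$ is carried by the unit cube and has total variation at most $C$, then $|\hat a(\omega)|\le C\min(1,|\omega|^p)$. By dominated convergence, $W_a$, $\partial_\nu W_a$ and $\partial_zW_a$ are jointly continuous in $(\nu,z)$ and in the positions and weights of the atoms. If $a_Q$ is the image of $a$ in a cube $Q$ of side $h\le1$, then

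$$\mathbb V\mathrm{ar}\,a_Q(U)=A_\nu c^{-2\nu}h^{2\nu}W_a(\nu,h^2/c^2). \tag{5.2}$$

We also need a bound on covariances. The Matérn correlation has the representation $\rho_\theta(x)=\mathbb E\exp(-|x|^2/(4c^2S))$, where $S$ has the gamma distribution with shape $\nu$. Its derivatives of order $p$ are therefore bounded by

$$C\int_0^\infty s^{\nu-1-p/2}e^{-|x|^2/(8c^2s)}ds\le C|x|^{2\nu-p}.$$

Let $Q$ and $Q'$ be cubes of side $h$ whose centers are at distance $D$, carrying contrasts of total variation at most $C$. Taylor's formula when $D\ge2\sqrt d\,h$, and (5.2) otherwise, give

$$|\mathbb C\mathrm{ov}(a_Q(U),a'_{Q'}(U))|\le Ch^{2\nu}(1+D/h)^{2\nu-p}. \tag{5.3}$$

The last factor is summable over a lattice, since $p-2\nu>d$.

**Lemma 6** *If $R$ is large enough, each filled cube $Q$ of side $h\le1$ carries two contrasts $a_Q^{(1)},a_Q^{(2)}$, supported by at most $C$ sites and with total variation at most $C$, such that on $\Theta$*

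$$\sigma_Q^{(s)}\asymp h^\nu,\qquad\tfrac12\le\partial_\nu\lambda_Q\le1,\qquad|\partial_c\lambda_Q|\le Ch^2 .$$

*Proof:* Let $a^{(s)}$, $s=1,2$, be the $p$-th order difference with step $s\varepsilon$ along the first axis, starting from the center of the unit cube. If $\Delta$ is the difference with unit step, then $W_{a^{(s)}}(\nu,z)=(s\varepsilon)^{2\nu}W_\Delta(\nu,s^2\varepsilon^2z)$. Hence $\frac12\partial_\nu\log(W_{a^{(2)}}/W_{a^{(1)}})$ tends to $\log2$ as $\varepsilon\to0$, uniformly for $\nu\in[\nu_-,\nu_+]$ and $z\le c_-^{-2}$. Fix $\varepsilon<1/(4p)$ such that this derivative lies in $[0.6,0.8]$.

Enlarge the union of the two supports to a finite subset $\mathcal F$ of the open unit cube on which no nonzero polynomial of degree less than $p$ vanishes identically. Rescale $Q$ to the unit cube and move each point of $\mathcal F$ to a site, at distance at most $\sqrt d/R$. The matrix of the monomials of degree less than $p$, evaluated at these points, has full rank for large $R$. Its kernel thus depends continuously on the points. Projecting the two weight vectors onto this kernel gives contrasts that approach $a^{(1)}$ and $a^{(2)}$ as $R\to\infty$, uniformly over the choice of sites. The claims follow from (5.2), the continuity of $W_a$ and of its derivatives, and $|\partial_c(h^2/c^2)|\le Ch^2$. $\square$

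**Lemma 7** *Let $a$ be a signed measure on the sites with total variation at most $C$, and let $\sigma^2=\mathbb V\mathrm{ar}\,a(\mathbf U)>0$. If $t\ge1$, $\tau\asymp t\sigma$ and $\varepsilon=t^{-\alpha}/\sigma$, then*

$$\mathbb E\big|\phi(a(\mathbf Y)/\tau)-\phi(\Gamma a(\mathbf U)/\tau)\big|\le C\big(\varepsilon/t+e^{-1/(C\varepsilon)}\big).$$

*Proof:* Put $u=\Gamma/t$, $X=\Gamma a(\mathbf U)/\tau$ and $D=a(\mathbf E)/\tau$. By (2.2) and convexity,

$$\mathbb E\big[\exp\big(|D|/(C\varepsilon u^{1-\alpha})\big)\mid\Gamma\big]\le2 .$$

On $\{u\ge1\}$ we bound the difference by $|D|$, which contributes at most $C\varepsilon\,\mathbb E[u^{1-\alpha}\mathbb I_{\{u\ge1\}}]\le C\varepsilon/t$.

On $\{u<1\}$ we bound it by $|D|\,\mathbb I_{\{|X|>1/2\}}+\mathbb I_{\{|D|>1/2\}}$. Here $u^{1-\alpha}\le1$ and $\Pr(|X|>1/2\mid\Gamma)\le Cu^4$. By the Cauchy–Schwarz and Markov inequalities, the conditional mean is at most $C\varepsilon u^2+2e^{-1/(C\varepsilon)}$. Finally $\mathbb E[u^2\mathbb I_{\{u<1\}}]\le1/t$. $\square$

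**The pilot estimator.** The unit cube is filled, so we can select one site in each of its $R^d$ subcubes. Let $t=n^{1/(1+2\alpha)}$, $n'=\lfloor n/2\rfloor$ and $C_\phi=\int_0^\infty\mathbb E\phi(u\xi)u^{-2}du$. For each pair of selected sites, put

$$s_{jj'}(\theta)=\sqrt{4\pi(1+\rho_\theta(x_j-x_{j'}))},\qquad\hat s_{jj'}=\frac t{C_\phi n'}\sum_{i\le n'}\phi\Big(\frac{Y_{ij}+Y_{ij'}}t\Big).$$

Let $\tilde\theta$ be a measurable minimizer of $\max_{j,j'}|\hat s_{jj'}-s_{jj'}(\theta)|$ over $\Theta$.

**Lemma 8** *If $R$ is fixed and large enough, then $\mathbb E|\tilde\theta-\theta|\le C\delta_n$ for $n\ge2$.*

*Proof:* The variable $U(x_j)+U(x_{j'})$ has standard deviation $s=s_{jj'}(\theta)\asymp1$, and

$$t\,\mathbb E\phi(\Gamma s\xi/t)=s\int_{s/t}^\infty\mathbb E\phi(u\xi)u^{-2}du=sC_\phi+O(1/t).$$

By Lemma 7, the bias of $\hat s_{jj'}$ is at most $Ct^{-\alpha}=C\delta_n$. Since $\phi^2\le\phi$, its variance is at most $Ct/n=C\delta_n^2$. It remains to show that

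$$|\theta'-\theta|\le C\max_{j,j'}|\rho_{\theta'}-\rho_\theta|(x_j-x_{j'}). \tag{5.4}$$

Regard $\rho_\theta$ as a function of the distance. Consider the compact set of triples $(\theta,\theta',v)$ with $|v|=1$ and $\theta'-\theta=|\theta'-\theta|v$, and let

$$F=\int_0^1v\cdot\nabla_\theta\rho_{\theta+y(\theta'-\theta)}\,dy .$$

Then $\rho_{\theta'}-\rho_\theta=|\theta'-\theta|F$, and the functions $F$ form a compact subset of $C([0,\sqrt d])$.

Suppose that one of them vanishes on $[0,1]$. It is analytic on $(0,\infty)$ by the gamma representation, so it vanishes everywhere. Then either $f_\theta=f_{\theta'}$ with $\theta\ne\theta'$, or $v\cdot\nabla_\theta\log f_\theta\equiv0$. Both are excluded by the coefficients of $\log|\omega|$ and $|\omega|^{-2}$ in the expansion of $\log f_\theta$ at infinity.

The functions $F$ are thus equicontinuous, and their suprema in absolute value on $[0,1]$ are bounded away from zero. Every point of $[0,1]$ is within $C/R$ of a distance between selected sites. This proves (5.4) for large $R$. $\square$

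We now fix $R$ as in Lemmas 6 and 8. Lemma 8 proves the assertion about $\hat c$. For $\hat\nu$, we condition on the first $n'$ observations and work on the event $|\tilde\theta-\theta|\le A_0\delta_n$, whose complement has probability at most $C/A_0$.

For large $n$ we have $|\tilde\nu-\nu|\log n\le1$. Since $N_l\le m_*\le n^2$, this implies $h_l^{\tilde\nu}\asymp h_l^\nu$ and $\delta_{n,m}(\tilde\nu)\asymp\delta_{n,m}(\nu)$. From now on $\delta$, $\beta$, $m_*$ and $\Phi$ are computed at $\tilde\nu$. Put

$$\pi_l=nN_l/t_l=n\delta^{1/\alpha}N_l^{1-\beta}.$$

Comparison with an integral and (5.1) give

$$\sum_l\pi_l\asymp n\delta^{1/\alpha}\Phi(\min(\kappa m,m_*))\asymp\delta^{-2}. \tag{5.5}$$

Fix $v\in[\nu_-,\nu_+]$. We first bound three error terms, using that $\lambda_Q$ is bounded by Lemma 6.

*i) The remainder.* Let $\Psi^0(v)$ be (3.1) with $\Gamma_i\mathbf U_i$ in place of $\mathbf Y_i$. Lemma 7 applies to each term with $t=t_l$ and $\varepsilon\asymp\delta$. Since $\sum_lN_l\le2n^2$ and $\delta\le\delta_n$,

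$$\mathbb E|\Psi(v)-\Psi^0(v)|\le C\sum_lnN_l\big(\delta/t_l+e^{-1/(C\delta)}\big)\le C\delta^{-1}.$$

*ii) The fluctuations.* Let $w(u)=\min(u^2,u^{-1/2})$ and $w_{il}=w(\Gamma_i/t_l)$. We have

$$\mathbb V\mathrm{ar}\,\phi(u\xi)\le\min\{\Pr(u|\xi|>1),\Pr(u|\xi|<2)\}\le Cw(u)^2 .$$

Moreover $\mathbb Ew_{il}\le C/t_l$, and $\sum_lw_{il}\le C$ because the $t_l$ grow geometrically.

Gebelein's inequality [8] states that square integrable functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$ in absolute value. With (5.3) and Lemma 6, it shows that the sum over $Q$ in $\Psi^0(v)$, for given $i$ and $l$, has variance at most $CN_lw_{il}^2$ conditionally on $\Gamma_i$. Let $\bar\Psi(v)$ be the mean of $\Psi^0(v)$ given all the $\Gamma_i$. Then

$$\mathbb E\big(\Psi^0(v)-\bar\Psi(v)\big)^2\le C\sum_i\mathbb E\Big(\sum_lN_l^{1/2}w_{il}\Big)^2\le C\sum_i\mathbb E\sum_lN_lw_{il}\le C\delta^{-2}.$$

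*iii) The pilot.* Let $G(y)=\mathbb E\phi(e^y\xi)$. The derivative $G'(y)=\mathbb E[e^y|\xi|\,\mathbb I_{\{1<e^y|\xi|<2\}}]$ is continuous, positive and at most $Cw(e^y)$. We have

$$\bar\Psi(v)=\sum_{i,l,Q}\big[G\big(y_{iQ}+\lambda_Q(c,\nu)-\lambda_Q(\tilde c,v)\big)-G(y_{iQ})\big],$$

where $y_{iQ}=\log(\Gamma_i\sigma_Q^{(1)}(\theta)/\tau_l)$ is within $C$ of $\log(\Gamma_i/t_l)$. Let $\Psi^*(v)$ be the same sum with $c$ in place of $\tilde c$. By Lemma 6,

$$\mathbb E|\bar\Psi(v)-\Psi^*(v)|\le CA_0\delta_n\sum_l\pi_lh_l^2\le CA_0\delta_n\Big(\sum_l\pi_l\Big)^{1/2}\Big(\sum_l\pi_lh_l^4\Big)^{1/2}.$$

As $d\le3$, we have $\sum_l\pi_lh_l^4\le2n\delta^{1/\alpha}\le2\delta_n^{-2}$. The bound is thus at most $CA_0\delta^{-1}$.

Altogether,

$$\mathbb E|\Psi(v)-\Psi^*(v)|\le C(1+A_0)\delta^{-1}. \tag{5.6}$$

*iv) The signal.* Take $v=\nu+A\delta$. We may assume $v\le\nu_+$, since otherwise $\hat\nu\le v$ is automatic. Every term of $\Psi^*(v)$ is nonpositive, because $\partial_\nu\lambda_Q\ge1/2$. Fix $\eta\in(0,1)$. The terms with $\eta\le\Gamma_i/t_l\le2\eta$ are at most $-b_\eta A\delta$, where $b_\eta>0$ depends only on $\eta$ and on the constants $C$. At least half of the cubes are filled at each level, so

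$$\Psi^*(v)\le-\tfrac12b_\eta A\delta X,\qquad X=\sum_{i>n/2}\sum_lN_l\,\mathbb I_{\{\eta t_l\le\Gamma_i\le2\eta t_l\}}.$$

For large $n$, all $\eta t_l$ exceed one and (5.5) gives $\mathbb EX\asymp\delta^{-2}/\eta$. Each observation contributes at most $2m_*\le2\delta^{-2}$ to $X$. Hence $\mathbb V\mathrm{ar}X\le2\delta^{-2}\mathbb EX$ and $\Pr(X<\mathbb EX/2)\le C\eta$. With (5.6),

$$\Pr\big(\Psi(\nu+A\delta)\ge0\big)\le C\eta+\frac{C(1+A_0)}{b_\eta A}.$$

The same bound holds for $\Pr(\Psi(\nu-A\delta)\le0)$ when $\nu-A\delta\ge\nu_-$. By monotonicity of $\Psi$, we have $|\hat\nu-\nu|\le A\delta$ outside these two events. We let $n\to\infty$, $A\to\infty$, $\eta\to0$ and $A_0\to\infty$, in this order. $\blacksquare$

### 5.3 Proof of Proposition 3

For $\mathbf y\in\mathbb R^m$ and a set $B$ of sites, let

$$\|\mathbf y\|_{\theta,B}=(\mathbf y_B'\Sigma_{\theta,B}^{-1}\mathbf y_B)^{1/2}=\sup_a\frac{|a(\mathbf y)|}{(\mathbb V\mathrm{ar}_\theta\,a(\mathbf U))^{1/2}},$$

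where $\Sigma_{\theta,B}$ is the covariance matrix of $\mathbf U_B$ and $a$ runs over the nonzero signed measures carried by $B$. We omit $B$ when it is the whole grid.

**Lemma 9** *Let $M\ge p$. Suppose that $B=\{j:y_j>1\}$ has $b\ge1$ elements, and let $\mathbf x=\mathbf y\vee\mathbf e$. For all $\theta,\theta'\in\Theta$,*

$$\ell(\theta';\mathbf x)-\ell(\theta;\mathbf x)\ge b(\nu'-\nu)\log M-(b+1)\log\frac{\|\mathbf y\|_{\theta'}}{\|\mathbf y\|_{\theta,B}}-Cm .$$

*Proof:* Restricting the integral $\int|\hat u|^2f_\theta$ to $[-\pi M,\pi M]^d$ and using Parseval's identity shows that the eigenvalues of $\Sigma_\theta$ are at least $M^{-2\nu}/C$.

By (5.2), the conditional variance of $U$ at a site, given its $p$ predecessors along the first axis, is at most $CM^{-2\nu}$. At most $pM^{d-1}$ sites lack such predecessors, and they have variance $2\pi$. Writing the determinant as a product of conditional variances gives $\det\Sigma_\theta\le e^{Cm}M^{-2\nu m}$.

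Let $J_b=\int_0^\infty s^be^{-s^2/2}ds$. Bounding the conditional probability in $\mu$ by one, we get

$$\mu(\theta;B,\mathbf x)\le e^{Cm}J_b\,M^{\nu b}\,\|\mathbf y\|_{\theta,B}^{-(b+1)} .$$

For a lower bound, write the integrand of $\mu$ as $\gamma^b$ times the integral of $f_{\mathbf U}(\gamma\mathbf y_B,\cdot)$ over $\{\mathbf u_{B^c}\le\gamma\mathbf e_{B^c}\}$. Keep only the points $\gamma\mathbf y+\mathbf z$ with $\mathbf z_B=0$ and $\mathbf z_{B^c}\in[-M^{-\nu},0]^{m-b}$. They fill a volume $M^{-\nu(m-b)}$ and satisfy $\|\mathbf z\|_\theta^2\le Cm$. At these points $f_{\mathbf U}\ge e^{-Cm}M^{\nu m}\exp(-\gamma^2\|\mathbf y\|_\theta^2)$. Therefore

$$\mu(\theta;B,\mathbf x)\ge e^{-Cm}J_b\,M^{\nu b}\,\|\mathbf y\|_\theta^{-(b+1)} .$$

The lemma follows, since $1\le V_*(\theta;\mathbf e)\le m$. $\square$

**The field.** Let $U$ have parameter $\theta_0$, and let $U^L$ be its component with frequencies $|\omega|\le L$. The difference $U-U^L$ is independent of $U^L$ and has variance at most $CL^{-2\nu_0}$. Define

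$$Y=\Gamma U^L,\qquad L=L_0\Gamma^{\alpha/\nu_0},$$

where the constant $L_0\ge1$ is large enough for (2.2) to hold.

Put $u=\Gamma/t$, $\mathbf y=\mathbf Y/t$, $b=|B|$ and $\theta_+=(c_0,\nu_+)$. Given $\Gamma$, the field $U^L$ is a conditional expectation of $U$, which has continuous paths. Jensen's inequality and $\mathbb E\sup_{[0,1]^d}|U|^4<\infty$ give

$$\Pr(b\ge1\mid\Gamma)\le C\min(1,u^4). \tag{5.7}$$

Let $\Xi=L^{-d/2-\nu_++\nu_0}\|\mathbf U^L\|_{\theta_+}$. By Lemma 4 applied at $\theta_+$,

$$\mathbb E[\Xi^2\mid\Gamma]\le CL^{-d-2(\nu_+-\nu_0)}\int_{|\omega|\le L}\frac{f_{\theta_0}}{f_{\theta_+}}\le C. \tag{5.8}$$

Fix $\zeta>0$ and $\eta\in(0,1)$, and divide $[0,1]^d$ into cubic cells of fixed side $s$. When $\eta\le u\le1/\eta$ and $n$ is large, $L$ is large and the assumption on $m$ gives

$$\log(M/L)\ge\epsilon'\log M,\qquad\epsilon'=\frac{\epsilon}{2+2\epsilon}.$$

For such $u$, let $h=\lceil M/L\rceil/M\in[1/L,2/L]$, and let $\Delta_h^p$ be the $p$-th order difference with step $h$ along the first axis. For a cell $Q$, put

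$$S_Q=\sum_z\big(\Delta_h^pU^L(z)\big)^2,$$

where the sum runs over the $z\in h\mathbb Z^d$ for which the difference involves only sites of $Q$.

By (5.3), under any $\theta$, the covariance matrix of the variables $\Delta_h^pU(z)$ has norm at most $Ch^{2\nu}$. Taking $a=\sum_z(\Delta_h^pU^L(z))\Delta_h^p(\cdot)(z)$ in the variational formula gives

$$\|\mathbf U^L\|_{\theta,Q}^2\ge L^{2\nu}S_Q/C\qquad\text{for all }\theta\in\Theta. \tag{5.9}$$

The sum $S_Q$ has at least $(sL)^d/C$ terms. Each has conditional mean

$$\int_{|\omega|\le L}|1-e^{ih\omega_1}|^{2p}f_{\theta_0}(\omega)d\omega\ge L^{-2\nu_0}/C .$$

If $S$ is the squared norm of a centered Gaussian vector, then for $y>0$

$$\Pr(S\le y\,\mathbb ES)\le e\,\mathbb Ee^{-S/(y\mathbb ES)}\le e(1+2/y)^{-1/2}.$$

Together with (5.8), this shows that the event

$$\Omega=\big\{\Xi\le\log m\ \text{ and }\ S_Q\ge L^{d-2\nu_0}/\log m\text{ for every cell }Q\big\}$$

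has conditional probability tending to one, uniformly for $\eta\le u\le1/\eta$.

**Good and bad observations.** An observation with $b\ge1$ is *good* if $\eta\le u\le1/\eta$, if $\Omega$ occurs, and if $B$ contains all the sites of some cell. Otherwise it is *bad*. Let $\theta\in\Theta$ satisfy $\nu\le\nu_+-\zeta$.

For a good observation, (5.9) gives $\|\mathbf y\|_{\theta_+}/\|\mathbf y\|_{\theta,B}\le CL^{\nu_+-\nu}(\log m)^{3/2}$. By Lemma 9,

$$\ell(\theta_+;\mathbf x)-\ell(\theta;\mathbf x)\ge b\,\zeta\epsilon'\log M-Cm\log\log m .$$

For a bad observation, we use $\|\mathbf y\|_{\theta,B}\ge(2\pi)^{-1/2}$, $\|\mathbf y\|_{\theta_+}=u\,\Xi L^{d/2+\nu_+-\nu_0}$ and $\log t\le C\log M$. Lemma 9 gives

$$\ell(\theta_+;\mathbf x)-\ell(\theta;\mathbf x)\ge-Cb\log M-Cm(1+\log_+u+\log_+\Xi).$$

By (5.7), (5.8) and the Cauchy–Schwarz inequality,

$$\mathbb E[\mathbb I_{\{b\ge1\}}(1+\log_+u+\log_+\Xi)]\le C/t .$$

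We now sum over the sample. Simultaneously for all such $\theta$,

$$\sum_{i:\,b_i\ge1}\frac{\ell(\theta_+;\mathbf x_i)-\ell(\theta;\mathbf x_i)}{km\log M}\ge\zeta\epsilon'\,\frac{\sum_ib_i}{km}-(C+\zeta)\,\frac{\sum_{i\text{ bad}}b_i}{km}-o_{\Pr}(1). \tag{5.10}$$

The law of $Y_j$ does not depend on $j$ or $m$, so $\mathbb Eb\sim m/t$. Since $b\le m$ and $k\to\infty$, Chebyshev's inequality shows that $\sum_ib_i/(km)\to1$ in probability.

It remains to bound $(t/m)\,\mathbb E[b\,\mathbb I_{\{\text{bad}\}}]$. By (5.7), the values $u\notin[\eta,1/\eta]$ contribute at most $C\eta$. The other values of $u$ have probability at most $1/(\eta t)$, so the failure of $\Omega$ contributes $o(1)$.

Suppose finally that $B$ contains no cell. Each $j\in B$ then satisfies

$$1/u<U^L(x_j)\le1/u+O_s,$$

where $O_s$ is the largest oscillation of $U^L$ over the sites of a cell. By Jensen's inequality, $\mathbb E[O_s\mid\Gamma]\le\varpi(s)$, where $\varpi(s)$ is the expected largest oscillation of $U$ over a cell. By continuity of $U$, $\varpi(s)\to0$ as $s\to0$. The conditional density of $U^L(x_j)$ is bounded, so the last display has conditional probability at most $C\varpi(s)^{1/2}$. Thus

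$$\limsup_{n\to\infty}\ \mathbb E\,\frac{\sum_{i\text{ bad}}b_i}{km}\le C\eta+C\varpi(s)^{1/2}/\eta .$$

This is arbitrarily small if we choose first $\eta$ and then $s$. By (5.10) and Markov's inequality, with probability tending to one, no $\theta$ with $\nu\le\nu_+-\zeta$ maximizes the likelihood. As $\zeta$ is arbitrary, the result follows. $\blacksquare$

### 5.4 Random designs and condition $(C3)$

**Independent uniform sites.** A cube of level $l$ fails to be filled with probability at most $R^d\exp(-m/(R^dN_l))$. This is at most $1/4$ when $N_l\le\kappa m$ and $\kappa$ is small. For the levels with $N_l\le m^{3/4}$, a union bound shows that all cubes are filled with probability tending to one.

At any other level, moving one site changes the number of filled cubes by at most one. By the bounded differences inequality, more than half of the cubes are unfilled with probability at most $\exp(-N_l^2/(8m))\le\exp(-m^{1/2}/8)$. There are $O(\log m)$ levels, which proves the claim of Section 3.3.

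**Condition $(C3)$.** This condition requires that, for each $B$, the distribution function of $\mathbf Y_B/t$, given that $B$ is the set of exceedances, be within $O(t^{-\alpha})$ of its limit uniformly.

Fix the sites, and let constants depend on them. Under either distribution $P_1$ of Section 5.1, the covariance matrix of $\mathbf Y/\Gamma$ given $\Gamma=\gamma$ is within $C\min(\eta,\gamma^{-\alpha})$ of $\Sigma_{\theta_1}$. For large $n$, the corresponding Gaussian densities thus differ by at most $C\gamma^{-\alpha}e^{-|\mathbf u|^2/C}$. For every Borel set $\mathcal A\subset\{\max_jy_j>1\}$, and with $\mathbf U$ taken under $\theta_1$,

$$t\,\big|P_1(t\mathcal A)-\Pr(\Gamma\mathbf U\in t\mathcal A)\big|\le Ct\int_1^\infty\gamma^{-2-\alpha}e^{-t^2/(C\gamma^2)}d\gamma\le Ct^{-\alpha}.$$

Moreover $t\Pr(\Gamma\mathbf U\in t\mathcal A)=\int_0^t\Pr(\mathbf U\in s\mathcal A)ds$ converges at a Gaussian rate, uniformly in $\mathcal A$. Each exceedance pattern has a positive limiting mass. Taking ratios gives $(C3)$ for $P_1$, and the same argument applies to $P_0$.

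## References

[1] Bienvenüe, A. and Robert, C.Y. (2014) Likelihood based inference for high-dimensional extreme value distributions. arXiv:1403.0065, version of December 30, 2014.

[2] Bobbia, B., Dombry, C. and Varron, D. (2019) The coupling method in extreme value theory. arXiv:1912.03155.

[3] Chao, P. and Dobriban, E. (2023) Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[4] Chenavier, N. and Robert, C.Y. (2025) Asymptotic properties of maximum composite likelihood estimators for max-stable Brown–Resnick random fields over a fixed-domain. arXiv:2503.05880.

[5] de Fondeville, R. and Davison, A.C. (2018) High-dimensional peaks-over-threshold inference. *Biometrika*, **105**, 575–592.

[6] Dombry, C., Engelke, S. and Oesting, M. (2016) Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178.

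[7] Drees, H. and Huang, X. (1998) Best attainable rates of convergence for estimators of the stable tail dependence function. *Journal of Multivariate Analysis*, **64**, 25–47.

[8] Gebelein, H. (1941) Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, **21**, 364–379.

[9] Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data. *The Annals of Statistics*, **35**, 1947–1974.

[10] Hall, P. and Welsh, A.H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, **12**, 1079–1084.

[11] Huser, R., Davison, A.C. and Genton, M.G. (2016) Likelihood estimators for multivariate extremes. *Extremes*, **19**, 79–103.

[12] Istas, J. and Lang, G. (1997) Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **33**, 407–436.

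[13] Liu, Z. and Loh, P.-L. (2021) Robust W-GAN-based estimation under Wasserstein contamination. arXiv:2101.07969.

[14] Loh, W.-L., Sun, S. and Wen, J. (2021) On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. *The Annals of Statistics*, **49**, 3127–3152.

[15] Schlather, M. (2002) Models for stationary max-stable random fields. *Extremes*, **5**, 33–44.

[16] Stein, M.L. (1999) *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York.

[17] Thibaud, E. and Opitz, T. (2015) Efficient inference and simulation for elliptical Pareto processes. *Biometrika*, **102**, 855–870.

[18] Wadsworth, J.L. (2015) On the occurrence times of componentwise maxima and bias in likelihood inference for multivariate max-stable distributions. *Biometrika*, **102**, 705–711.

[19] Wadsworth, J.L. and Tawn, J.A. (2014) Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. *Biometrika*, **101**, 1–15.

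[20] Zhang, H. (2004) Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, **99**, 250–261.
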